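# The sharp variance bound for design-based causal inference in factorial experiments without replications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman's variance estimator needs two units in every treatment arm, but large factorial experiments often have only one. Shi and Ding (2022) constructed conservative substitutes under the randomization model and asked which strategy is optimal. We answer this question asymptotically for the effects of two-level designs. Let $v$ be Neyman's variance bound, $G$ the limiting distribution of the scaled factorial effects, and $g(G)$ the variance of the largest Normal convolution factor of $G$. The smallest variance that a conservative estimator can report is $v+g(G)$. A single estimator attains this bound for every $G$ and is conservative in finite samples for arbitrary treatment means. Replication is therefore asymptotically unnecessary exactly when the effects have no Normal component, whereas every conservative quadratic estimator pays the full variance of $G$. If we know only that a fraction $\rho$ of the effects vanish, the minimax inflation factor with $N$ arms is $1+2\pi/(\rho^2\log N)$. The results rest on a Berry–Esseen bound for the smoothed empirical distribution of all estimated effects, which needs neither additivity, homoskedasticity, nor a nondegenerate covariance matrix.

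## 1. Motivation: randomization-based inference without replications

### 1.1. Existing results

In the randomization model of Neyman (1923), unit $i$ has a fixed potential outcome $Y_i(q)$ under each treatment $q$, and the assignment is the only source of randomness. We study experiments with $N\ge4$ units and $N$ arms. Define
$$
\overline Y(q)=\frac1N\sum_{i=1}^N Y_i(q),\qquad e_i(q)=Y_i(q)-\overline Y(q),\qquad S(q,r)=\frac1{N-1}\sum_{i=1}^N e_i(q)e_i(r).
$$
We call the $e_i(q)$ the residuals.

**Definition 1 (Unreplicated two-level design).** Arm $q$ receives unit $\sigma(q)$, where $\sigma$ is a uniformly random permutation. The data are $\sigma$ and $\hat Y=(Y_{\sigma(q)}(q))_{q=1}^N$. With $n=N-1$, the coefficient matrix $F\in\mathbb R^{N\times n}$ has entries $\pm N^{-1/2}$ and orthonormal columns $F_1,\dots,F_n$, each summing to zero.

Definition 1 covers $2^K$ factorial designs, their regular fractions, and Plackett–Burman designs. The scaled factorial effects and their unbiased estimators are
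$$
\theta=F^\top\overline Y,\qquad \hat\theta=F^\top\hat Y .
$$
The covariance matrix of $\hat Y$ is $\operatorname{Diag}\{S(q,q)\}-N^{-1}S$ (Li and Ding 2017). Hence
$$
V_j=\operatorname{Var}(\hat\theta_j)=v-N^{-1}F_j^\top SF_j,\qquad\text{where } v=\frac1N\sum_{q=1}^N S(q,q).
$$
The quantity $v$ is Neyman's variance bound. It is common to all effects and is nearly exact for almost all of them, because
$$
V_j\le v,\qquad \sum_{j=1}^n(v-V_j)\le N^{-1}\operatorname{Tr}(S)=v. \tag{1}
$$

With replications, the sample variances within arms would estimate $v$. Without them, variation between units is confounded with variation between arms. Shi and Ding (2022) proved Berry–Esseen bounds (BEBs) for this regime and justified Wald-type inference on $H$ effects when $H^{19/2}/N\to0$. They gave two conservative variance estimators, one based on the overall dispersion of the outcomes and one based on grouping the arms. Both are quadratic forms in $\hat Y$. Their Remark 1 leaves open how to compare such strategies and which one is optimal.

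Related optimality results in design-based inference compare quadratic estimators with one another (Harshaw, Middleton and Sävje 2021; Bai et al. 2026; Klosin and Roth 2026; Yap 2026). Park and Wager (2026) gave a general jackknife construction of conservative estimators.

Practitioners follow another route. They plot all $n$ estimated effects and read the noise level from their distribution (Daniel 1959; Box and Meyer 1986; Lenth 1989). The usual justification assumes independent Normal errors with equal variances, together with few active effects.

### 1.2. Open questions

We address three questions.

* (Q1) Does randomization alone justify the Normal model for the empirical distribution of the estimated effects?
* (Q2) What is the smallest variance that a conservative estimator of any form can report?
* (Q3) How much effect sparsity is needed to recover $v$?

### 1.3. Motivating examples

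Let $G_N$ be the empirical distribution of $\theta_1,\dots,\theta_n$. By Parseval's identity, its second moment equals the variance of the arm means. If the arm means are bounded, then $G_N$ converges weakly along subsequences, so assuming a limit $G$ costs little. Changing $o(N)$ effects by any amount leaves the limit unchanged.

**Definition 2 (Normal component).** For a probability distribution $G$ on $\mathbb R$, let
$$
g(G)=\max\{u\ge0:\ G=G'*\mathcal N(0,u)\text{ for some probability distribution }G'\}.
$$

Such a factorization forces the characteristic function to satisfy $|\phi_G(t)|\le e^{-ut^2/2}$. The admissible $u$ are therefore bounded, and Lévy's continuity theorem shows that the maximum is attained. If $g(G)>0$, then $G$ has a positive analytic density.

**Example 1 (Effect sparsity).** Box and Meyer (1986) model the effects by $G=\rho\delta_0+(1-\rho)\mathcal N(0,\tau^2)$. Here $g(G)=0$ for every $\rho>0$, even if most effects are active.

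**Example 2 (No sparsity).** We also have $g(G)=0$ if $G$ has bounded support or is a Laplace, logistic or $t$ distribution. No effect needs to vanish.

**Example 3 (Normal effects).** If $G=\rho\mathcal N(0,\tau_0^2)+(1-\rho)\mathcal N(0,\tau_1^2)$ with $\rho>0$ and $\tau_0\le\tau_1$, then $g(G)=\tau_0^2$. In general $g(G)\le\operatorname{Var}(G)$, with equality only for Normal $G$.

### 1.4. Our contributions

First, we answer (Q1) with a BEB for the smoothed empirical distribution of the estimated effects. It has the parametric rate and is uniform over all treatment means (Theorem 1).

Second, we invert this bound to obtain a variance estimator. On every finite population, it is conservative and competes with every valid Normal-theory procedure (Theorem 2).

Third, our main result answers (Q2). The sharp bound is $v+g(G)$, and our estimator attains it for all $G$ at once (Theorem 3).

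Fourth, we answer (Q3) with an exact constant (Theorem 4). In a $2^K$ design, sparsity alone permits recovery of $v$ if and only if the fraction of zero effects is of larger order than $K^{-1/2}$. Table 1 summarizes these results.

*Table 1: Limiting variance reported by conservative estimators. In the first three rows, $\operatorname{Var}(G)=\tau^2$.*

| Effects | Any quadratic estimator | Sharp bound |
|---|---|---|
| Normal $G$ | at least $v+\tau^2$ | $v+\tau^2$ |
| Any other $G$ | at least $v+\tau^2$ | $v+g(G)<v+\tau^2$ |
| Examples 1 and 2 | at least $v+\tau^2$ | $v$ |
| Worst case with a fraction $\rho$ of zeros, $\rho^2\log N\to\lambda$ | unbounded | $v(1+2\pi/\lambda)$ |

Several ideas come from earlier work. The closest precursor of Theorem 1 is Freedman and Lane (1980). They proved a Normal limit for the empirical distribution of the Fourier coefficients of a randomly permuted vector, which corresponds to the sharp null hypothesis. For independent data with Normal errors, identifying the noise level through the Normal component is familiar in deconvolution (Matias 2002; see also Kim and Sen 2026). Maximizing a functional over a confidence band is the one-sided method of Donoho (1988). Cai and Jin (2010), Comminges et al. (2021) and Kotekal and Gao (2024) used Fourier methods to obtain rates for a Normal variance when the nonzero means are a minority. We take the term "sharp bound" from the two-arm theory of Aronow, Green and Lee (2014).

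To our knowledge, Theorems 1–3 are new under the randomization model, and the constant in Theorem 4 is new even for Normal errors.

### 1.5. Notation

The letters $C$ and $c$ denote positive constants, universal unless stated otherwise. Write $[n]=\{1,\dots,n\}$ and $\rightsquigarrow$ for weak convergence. Let $\varphi_s$ be the $\mathcal N(0,s)$ density, $\Phi$ the standard Normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Let $p_{G,s}=G*\varphi_s$. For nonempty $J\subset[n]$, let $G_J$ be the empirical distribution of $(\theta_j)_{j\in J}$.

## 2. A BEB for the empirical distribution of the estimated effects

### 2.1. The BEB

Fix a bandwidth $h$ and a nonrandom set $J\subset[n]$. We compare the densities
$$
\hat p_J(x)=\frac1{|J|}\sum_{j\in J}\varphi_{h^2}(x-\hat\theta_j),\qquad
p_J(x)=\frac1{|J|}\sum_{j\in J}\varphi_{v+h^2}(x-\theta_j).
$$
The second would be the mean of the first if every $\hat\theta_j$ were exactly $\mathcal N(\theta_j,v)$.

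**Condition 1.** The population belongs to the class $\mathcal P_\nu$ defined by $\max_{i,q}|e_i(q)|\le\nu$. The bandwidth satisfies $\nu N^{-1/2}\le h\le\nu$.

**Theorem 1 (BEB for all effects).** Assume Definition 1 and Condition 1. There is a universal constant $C_0\ge1$ such that, for every $t\ge1$, each of the following holds with probability at least $1-e^{-t}$.

(i) For any fixed $x$,
$$
\Big|\sqrt{\hat p_J(x)}-\sqrt{p_J(x)}\Big|\le C_0\,\frac{\nu^2}{h^{5/2}}\sqrt{\frac t{|J|}} .
$$

(ii) Uniformly over the real line,
$$
\Big\|\sqrt{\hat p_J}-\sqrt{p_J}\Big\|_\infty\le C_0\,\frac{\nu^2}{h^{5/2}}\sqrt{\frac{t+\log N}{|J|}} .
$$

All proofs are in the supplementary material. The main difficulty is that exchanging two units moves all $n$ estimates at once. The first-order changes are controlled by the orthogonality of $F$, and the second-order changes by the smallness of its entries. On the square-root scale, the resulting bound is free of $x$ and $\theta$. Stein's method controls the bias on the same scale.

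### 2.2. Understanding Theorem 1

First, the theorem restricts neither the means nor the correlations of the potential outcomes. The estimates may be correlated, and some may have zero variance. The theorem concerns their empirical distribution and does not assert joint normality.

Second, the error in $\hat p_J(x)$ scales with $\sqrt{p_J(x)/|J|}$, as it would for independent observations. This accuracy in the tails yields a total variation bound. Define
$$
\epsilon_J=3C_0\frac{\nu^2}{h^{5/2}}\sqrt{\frac{\log N}{|J|}},\qquad R=\nu\sqrt{\log N},\qquad m_J=\frac1{B_JR\,\epsilon_J^2}, \tag{2}
$$
where $B_J$ is the least number of intervals of length $R$ that cover $\{\theta_j:j\in J\}$.

**Corollary 1 (Reduction to the Normal model).** Assume Definition 1 and Condition 1. Sample $m$ of the estimates $(\hat\theta_j)_{j\in J}$ with replacement, and add independent $\mathcal N(0,h^2)$ noise to each. The result is within $C\sqrt{m/m_J}$ in total variation of $m$ independent draws from $G_J*\mathcal N(0,v+h^2)$.

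Our asymptotic statements use the following choice of tuning parameters.

**Condition 2.** As $N\to\infty$, we have $\nu/\sqrt{\log N}\to\infty$, $h\to0$ and $\nu/h=N^{o(1)}$.

For instance, take $\nu=1/h=\log N$. Then $\mathcal P_\nu$ eventually contains any sequence of populations with bounded residuals, and it contains sub-Gaussian samples with high probability. Under Condition 2,
$$
\epsilon_{[n]}=N^{-1/2+o(1)},\qquad m_{[n]}=N^{1-o(1)}/B_{[n]}.
$$
The number $B_{[n]}$ is at most one plus the number of effects outside $[-R/2,R/2]$.

## 3. Design-based causal inference

Definition 1 is in force throughout this section.

### 3.1. Variance estimation

We report the largest noise variance that is compatible with the band in Theorem 1:
$$
\hat v_J=\sup\Big\{w\in[0,2\nu^2]:\ \big\|\sqrt{\hat p_J}-\sqrt{p_{G',\,w+h^2}}\big\|_\infty<\epsilon_J\ \text{ for some distribution }G'\Big\}. \tag{3}
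$$
Write $\hat v=\hat v_{[n]}$. The value $w=0$ is always feasible. The feasible values form an interval, because excess variance can be absorbed into $G'$. For fixed $w$, the constraint is a system of linear inequalities in $G'$.

**Theorem 2 (Finite-sample properties).** Assume Condition 1. With probability at least $1-N^{-3}$, both of the following hold.

(i) $\hat v_J\ge v\ge\max_jV_j$.

(ii) Let $1\le m\le c\,m_J$. Let $\check s$ be any statistic of $m$ observations such that $\mathbb P(\check s\ge s)\ge3/4$ under independent sampling from $p_{G',s}$, for all $G'$ and $s>0$. Then $\hat v_J+h^2$ is at most the median of $\check s$ under independent sampling from $p_{G_J,\,v+h^2}$.

Part (ii) is an oracle inequality for every finite population. The competitor receives exactly Normal, independent and homoskedastic errors, and it may be tailored to the true $G_J$. It must only be a valid upper confidence limit. The comparison costs us the extra variance $h^2$ and the reduction from $|J|$ to $c\,m_J$ observations.

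By part (i), the minimum of $\hat v_J$ over any $N$ prespecified sets $J$ is still at least $v$ with probability at least $1-N^{-2}$.

### 3.2. The sharp variance bound

We compare $\hat v$ with arbitrary functions of the data, under either of the usual requirements. The index $j$ may depend on $N$.

**Definition 3 (Conservativeness).** An estimator $\check v\ge0$ is *asymptotically conservative* for $V_j$ if $\sup_{\mathcal P_\nu}\mathbb P(\check v<V_j-\delta)\to0$ for every $\delta>0$. It is *conservative in expectation* if $\mathbb E\check v\ge V_j$ throughout $\mathcal P_\nu$.

By Theorem 2, $\hat v$ meets the first requirement and $\hat v/(1-N^{-3})$ meets both, for every $j$.

**Theorem 3 (Sharp variance bound).** Assume Conditions 1 and 2 and $v=O(1)$. Let $G$ be any probability distribution.

(i) If $G_N\rightsquigarrow G$, then with probability at least $1-N^{-3}$,
$$
v\le\hat v\le v+g(G)+o(1).
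$$

(ii) Fix the grand mean and any residuals bounded by $\nu/2$. Draw $\theta_1,\dots,\theta_n$ independently from $G$, and include this draw in $\mathbb P$ and $\mathbb E$. Every asymptotically conservative estimator satisfies
$$
\check v\ge V_j+g(G)-o_{\mathbb P}(1).
$$
Every estimator that is conservative in expectation satisfies $\mathbb E\check v\ge V_j+g(G)-o(1)$. Moreover,
$$
\hat v=v+g(G)+o_{\mathbb P}(1),\qquad \mathbb E\hat v=v+g(G)+o(1).
$$

(iii) In the setting of (ii), suppose that $G$ has finite variance. Every fixed quadratic form in $\hat Y$ that is conservative in expectation has mean at least $V_j+\operatorname{Var}(G)$.

The upper bound involves $v$ and the lower bound involves $V_j$. By (1), $V_j\ge v(1-N^{-1/2})$ for all but at most $\sqrt N$ effects. Under additivity, meaning that $e_i(q)$ does not depend on $q$, we have $V_j=v$ for every effect. The bounds therefore match for almost all effects in every population. They always match for procedures that report one standard error for all effects.

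The random draw in (ii) is a way to say "almost all populations with effect distribution $G$". The validity of $\hat v$ and the upper bound in (i) hold for fixed effects.

The lower bound has a simple explanation. A Normal component of the effects can be moved into additive unit effects without changing the distribution of the data. Part (i) shows that no other part of $G$ can be mistaken for noise, whatever the shape of the residuals. Part (iii) applies to both estimators of Shi and Ding (2022) and to every fixed grouping. In this setting they are strictly suboptimal unless $G$ is Normal.

Experimenters often expect high-order interactions to be smaller than low-order ones. The theorem extends to such a hierarchy.

**Corollary 2 (Effect hierarchy).** Partition $[n]$ into a fixed number of prespecified classes $J_1,\dots,J_L$, each of size at least $N^a$ for some $a>0$. In Theorem 3(ii), draw the effects independently, with distribution $G_l$ in class $J_l$. The conclusions then hold with $\min_l g(G_l)$ in place of $g(G)$ and $\min_l\hat v_{J_l}$ in place of $\hat v$.

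### 3.3. Effect sparsity

By Theorem 3 and Example 1, an atom of any fixed size in $G$ suffices to recover $v$. We now let the fraction of zero effects shrink and leave the other effects unrestricted.

**Theorem 4 (Exact threshold for effect sparsity).** Assume Conditions 1 and 2. Fix $v_0,\lambda\in(0,\infty)$, and let $\rho=\rho_N$ satisfy $\rho^2\log N\to\lambda$. Consider sequences of populations with $v\to v_0$ and at least $\rho n$ zero effects.

(i) Along every such sequence, with probability at least $1-N^{-3}$,
$$
1\le\frac{\hat v}{v}\le1+\frac{2\pi}{\lambda}+o(1).
$$

(ii) Let $\check v$ be asymptotically conservative for $V_j$, and let $\beta<1+2\pi/\lambda$. There is such a sequence, satisfying additivity, along which $\mathbb P(\check v\ge\beta v)\to1$.

A conservative estimator can therefore be consistent over all populations with a fraction $\rho$ of zero effects if and only if $\rho\sqrt{\log N}\to\infty$. The lower bound uses Normal, homoskedastic and additive unit effects. Dropping all three assumptions thus costs nothing, even in the constant. The estimator does not use $\rho$.

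The constant in (i) relies on the exponent $1/2$ in Theorem 1. Under stronger sparsity, the same proof gives a faster rate:
$$
0\le\hat v-v\le O(1-\rho)+N^{-1/2+o(1)}\qquad\text{if }\rho\ge1/2\text{ and }v=O(1). \tag{4}
$$

### 3.4. Wald-type inference

**Theorem 5 (Marginal and simultaneous intervals).** Assume Condition 1 and $v>0$, and fix $\alpha\in(0,1)$.

(i) For every $j$, with $C_\alpha$ depending only on $\alpha$,
$$
\mathbb P\big(|\hat\theta_j-\theta_j|\le z_{\alpha/2}\sqrt{\hat v}\big)\ge1-\alpha-\frac{C_\alpha\nu}{\sqrt{Nv}}-N^{-3}.
$$

(ii) If Condition 2 holds and $v$ is bounded away from zero, then
$$
\mathbb P\Big(\max_{j\in[n]}|\hat\theta_j-\theta_j|\le z_{\alpha/(2n)}\sqrt{\hat v}\Big)\ge1-\alpha-o(1).
$$

When $g(G)=0$, these intervals are asymptotically as short as those that use the true $v$.

**Remark 1 (Covariance matrices).** For any other coefficient matrix, partition the arms into cells $\mathcal Q_k$ on which its row equals a fixed vector $f_k^\top$. Apply (3) to the outcomes $\hat Y_q1\{q\in\mathcal Q_k\}$ and call the result $\hat v^{(k)}$. By Theorem 2, with probability at least $1-N^{-2}$, every $\hat v^{(k)}$ is at least $N^{-1}\sum_{q\in\mathcal Q_k}S(q,q)$. On this event, $N\sum_k\hat v^{(k)}f_kf_k^\top$ dominates the true covariance matrix. We do not claim optimality for this matrix.

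## 4. Discussion

The price of omitting replication in a large two-level experiment is the Normal component of its effects. Randomization makes the noise in the estimated effects approximately Normal, and this known shape separates it from everything else.

The proof of Theorem 1 uses three properties of the design: orthonormal contrasts, entries of order $N^{-1/2}$, and $\sum_j(V_j-v)^2\le C\nu^4$. It applies to other systems of contrasts with these properties.

The results have limits. The band in (3) is designed for proofs and is too wide for small experiments, so practical use requires a sharper calibration. Theorem 4 shows that very large designs are unavoidable when sparsity is weak. Knowledge of the effects beyond their distribution within classes can lower the bound further. The sharp bound for the full covariance matrix under heteroskedasticity remains open.

---

# Supplementary materials

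Appendix A collects the lemmas. Appendix B proves the results of the main paper.

## A. Lemmas

### A.1. Permutation statistics

Write $\eta=\hat\theta-\theta$. Then
$$
\eta_j=\sum_qM_j(\sigma(q),q),\qquad M_j(i,q)=F_{qj}e_i(q)-\frac1N\sum_rF_{rj}e_i(r). \tag{S1}
$$
The matrix $M_j$ has zero row and column sums. Under Condition 1, its entries are bounded by $2\nu/\sqrt N$.

**Lemma S1 (Known results).** Let $M$ have zero row and column sums and entries bounded by $a$. Suppose that $W=\sum_qM(\sigma(q),q)$ has variance $V>0$.

(i) (Bolthausen 1984.) $\sup_x|\mathbb P(W\le x\sqrt V)-\Phi(x)|\le Ca/\sqrt V$.

(ii) (Goldstein 2005.) There is a coupling $(W,W^*)$ with $|W^*-W|\le8a$ such that $\mathbb E\{Wf(W)\}=V\,\mathbb Ef'(W^*)$ for all smooth $f$.

(iii) (Chen, Fang and Shao 2013.) For $0\le x\le c(\sqrt V/a)^{1/3}$,
$$
\mathbb P(W\ge x\sqrt V)\le\{1-\Phi(x)\}\{1+C(1+x^3)a/\sqrt V\}.
$$

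Let $\sigma^{qr}$ be $\sigma$ with the units in arms $q$ and $r$ exchanged.

**Lemma S2 (Concentration).** Suppose that $N^{-1}\sum_{q,r}\{\Psi(\sigma^{qr})-\Psi(\sigma)\}^2\le L^2$ for every $\sigma$. Then $\mathbb P(|\Psi-\mathbb E\Psi|>CL\sqrt t)\le2e^{-t}$ for all $t>0$, and $\operatorname{Var}(\Psi)\le CL^2$.

*Proof.* Let $\operatorname{Ent}(X)=\mathbb E(X\log X)-\mathbb EX\log\mathbb EX$. The modified logarithmic Sobolev inequality for random transpositions (Gao and Quastel 2003; Bobkov and Tetali 2006) states that
$$
\operatorname{Ent}(e^f)\le\frac CN\sum_{q,r}\mathbb E\Big[\{f(\sigma^{qr})-f(\sigma)\}\{e^{f(\sigma^{qr})}-e^{f(\sigma)}\}\Big].
$$
Use $(x-y)(e^x-e^y)\le(x-y)^2(e^x+e^y)/2$ and the exchangeability of $(\sigma,\sigma^{qr})$. This gives $\operatorname{Ent}(e^{b\Psi})\le Cb^2L^2\,\mathbb Ee^{b\Psi}$ for all real $b$. Herbst's argument then yields $\log\mathbb Ee^{b(\Psi-\mathbb E\Psi)}\le Cb^2L^2$, which implies both claims. ∎

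We will use the elementary inequality
$$
\sup_{|d|\le16}\big|\varphi_s^{(k)}(y+d)\big|\le Cs^{-k/2-1/4}\sqrt{\varphi_s(y)}\qquad(s\ge1,\ k=1,2,3). \tag{S2}
$$
For $s=1$, it holds because $(1+|y|)^3e^{16|y|-y^2/4}$ is bounded. The general case follows by scaling. Since $\partial_s\varphi_s=\varphi_s''/2$, it implies that $\sqrt{\varphi_s(y)}$ is $C$-Lipschitz in $y$ and in $s\ge1$.

**Lemma S3 (Normal approximation on the square-root scale).** Let $W$ be as in Lemma S1, with $a\le2$ and $V\ge0$. For every $y$,
$$
\Big|\sqrt{\mathbb E\varphi_1(W-y)}-\sqrt{\varphi_{1+V}(y)}\Big|\le Ca .
$$

*Proof.* The case $V=0$ is trivial. Otherwise, for $t\in[0,1]$, put $s=1+(1-t)V$ and $k(t)=\mathbb E\varphi_s(\sqrt t\,W-y)>0$. By Lemma S1(ii),
$$
k'(t)=\frac V2\,\mathbb E\big\{\varphi_s''(\sqrt t\,W^*-y)-\varphi_s''(\sqrt t\,W-y)\big\}.
$$
Since $|W^*-W|\le8a\le16$, inequality (S2) and Jensen's inequality give $|k'(t)|\le CaVs^{-7/4}\sqrt{k(t)}$. Hence
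$$
\big|\sqrt{k(1)}-\sqrt{k(0)}\big|\le Ca\int_1^\infty s^{-7/4}\,ds\le Ca. \qquad\blacksquare
$$

### A.2. From uniform distance to Hellinger distance

For densities $p$ and $p'$, recall the standard bound
$$
\operatorname{TV}(p^{\otimes m},p'^{\otimes m})\le\sqrt m\,\big\|\sqrt p-\sqrt{p'}\big\|_2. \tag{S3}
$$
Note also that (2) and $\nu\ge h$ give $1/m_J\ge1/N$.

**Lemma S4.** Assume Condition 1. Suppose that $0<s\le3\nu^2$ and $\|\sqrt{p_J}-\sqrt{p_{G',s}}\|_\infty\le2\epsilon_J$. Then some probability distribution $G''$ satisfies $\|\sqrt{p_J}-\sqrt{p_{G'',s}}\|_2^2\le C/m_J$.

*Proof.* Write $p=p_J$ and $p'=p_{G',s}$. Let $D_k$ be the $4kR$-neighborhood of $\{\theta_j:j\in J\}$. The Lebesgue measure of $D_3$ satisfies $|D_3|\le25B_JR$. Both $s$ and $v+h^2$ are at most $3\nu^2$. A centered Normal variable with such a variance exceeds $4R$ in absolute value with probability at most $2N^{-8/3}\le N^{-2}$.

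Let $\tilde p\le p'$ be the convolution of $\varphi_s$ with the restriction of $G'$ to $D_2$. Each of
$$
\int_{D_1}(p'-\tilde p),\qquad \int_{D_1^c}p,\qquad \int_{D_3^c}\tilde p
$$
is at most $N^{-2}$. Also, $\tilde p\le2p+8\epsilon_J^2$ everywhere. Therefore
$$
\int_{D_1}(\sqrt p-\sqrt{\tilde p})^2\le8\epsilon_J^2|D_1|+2N^{-2},\qquad
\int_{D_1^c}(p+\tilde p)\le8\epsilon_J^2|D_3\setminus D_1|+4N^{-2}.
$$
Adding these bounds gives $\|\sqrt p-\sqrt{\tilde p}\|_2^2\le C/m_J$.

If $C/m_J\ge1$, the lemma is trivial. Otherwise $\tilde p\ne0$. Since $\|\sqrt p\|_2=1$, normalizing $\sqrt{\tilde p}$ to unit norm at most doubles its distance from $\sqrt p$. The normalized density is the required mixture. ∎

### A.3. Moving a Normal component from the effects to the units

A population is determined by its grand mean, its effects and its residuals.

**Lemma S5.** Fix a grand mean, a number $u\ge0$, and residuals $e_i(q)$ with associated $v$ and $V_j$. Let $\theta'$ be a random vector, $\zeta\sim\mathcal N(0,I_n)$ and $\xi\sim\mathcal N(0,I_N)$, all independent of one another and of $\sigma$. Consider two random populations:

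* Population A has effects $\theta'+\sqrt u\,\zeta$ and residuals $e_i(q)$.
* Population B has effects $\theta'$ and residuals $e_i(q)+\sqrt u\,(\xi_i-\bar\xi)$.

The data $(\sigma,\hat Y)$ have the same distribution under both. The randomization variance $V_j^{\rm B}$ of $\hat\theta_j$ in population B has mean $V_j+u$ and variance at most $(4uv+2u^2)/n$.

*Proof.* Given $\sigma$, the vector $(\xi_{\sigma(q)}-\bar\xi)_q$ is $\mathcal N(0,FF^\top)$, which is the distribution of $F\zeta$. This proves the first claim.

In population B, the matrix in (S1) becomes $M_j(i,q)+\sqrt u\,F_{qj}(\xi_i-\bar\xi)$. For a matrix with zero row and column sums, the variance of the permutation statistic is the sum of squared entries divided by $n$. With $\bar e_i=N^{-1}\sum_qe_i(q)$, we obtain
$$
V_j^{\rm B}=V_j+\frac{2\sqrt u}{n}\sum_i\bar e_i\xi_i+\frac un\sum_i(\xi_i-\bar\xi)^2 .
$$
The two random terms are uncorrelated, and $\sum_i\bar e_i^2\le nv$. The moment claims follow. ∎

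## B. Proofs of the results in the main paper

### B.1. Proof of Theorem 1

Dividing all outcomes by $h$ reduces the theorem to the case $h=1$ and $1\le\nu\le\sqrt N$. Define
$$
\Psi_x=\sqrt{|J|\,\hat p_J(x)},\qquad \psi_x=\sqrt{|J|\,p_J(x)}.
$$

**Step 1: Concentration.** Fix $x$ and $\sigma$. Exchanging the units in arms $q$ and $r$ changes $\hat\theta_j$ by $d_j=F_{qj}\Delta_1+F_{rj}\Delta_2$. Here $\Delta_1$ and $\Delta_2$ do not depend on $j$ and are at most $2\nu$ in absolute value. Thus $|d_j|\le4\nu/\sqrt N\le4$.

Let $b_j=\varphi_1'(\hat\theta_j-x)1\{j\in J\}$. By (S2), $\|Fb\|_2=\|b\|_2\le C\Psi_x(\sigma)$. Taylor's theorem and (S2) give
$$
\big|\Psi_x^2(\sigma^{qr})-\Psi_x^2(\sigma)\big|
\le2\nu\big\{|(Fb)_q|+|(Fb)_r|\big\}+\frac{C\nu^2}N\sum_{j\in J}\sqrt{\varphi_1(\hat\theta_j-x)} .
$$
The last sum is at most $\sqrt N\,\Psi_x(\sigma)$ by the Cauchy–Schwarz inequality. Dividing by $\Psi_x(\sigma^{qr})+\Psi_x(\sigma)\ge\Psi_x(\sigma)>0$ yields
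$$
\big|\Psi_x(\sigma^{qr})-\Psi_x(\sigma)\big|\le2\nu\,\frac{|(Fb)_q|+|(Fb)_r|}{\Psi_x(\sigma)}+\frac{C\nu^2}{\sqrt N}.
$$
Square, sum over $q$ and $r$, and divide by $N$. The result is at most $C\nu^4$. By Lemma S2,
$$
\mathbb P\big(|\Psi_x-\mathbb E\Psi_x|>C\nu^2\sqrt t\big)\le2e^{-t},\qquad
0\le\sqrt{\mathbb E\Psi_x^2}-\mathbb E\Psi_x\le C\nu^2. \tag{S4}
$$

**Step 2: Bias.** Apply Lemma S3 to $\eta_j$ with $y=x-\theta_j$, and use the Lipschitz property in $s$:
$$
\Big|\sqrt{\mathbb E\varphi_1(x-\hat\theta_j)}-\sqrt{\varphi_{1+v}(x-\theta_j)}\Big|\le\frac{C\nu}{\sqrt N}+C(v-V_j).
$$
The triangle inequality in $\ell_2(J)$, inequality (1) and $v\le2\nu^2$ give
$$
\Big|\sqrt{\mathbb E\Psi_x^2}-\psi_x\Big|\le C\nu+C\Big\{\sum_j(v-V_j)^2\Big\}^{1/2}\le C\nu^2. \tag{S5}
$$
Part (i) follows from (S4) and (S5) after dividing by $\sqrt{|J|}$.

**Step 3: Uniformity.** We always have $|\eta_j|\le\nu\sqrt N\le N$ and $1+v\le3N$. If $x$ is farther than $2N$ from every $\theta_j$, then $\Psi_x$ and $\psi_x$ are both at most one. The remaining values of $x$ admit a nonrandom $N^{-1/2}$-net with at most $CN^3$ points. Both $\Psi_x$ and $\psi_x$ are $C\sqrt N$-Lipschitz in $x$, being Euclidean norms of at most $N$ functions that are $C$-Lipschitz. Part (i) and a union bound over the net prove part (ii). ∎

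Taking $t=3\log N$ shows that the event
$$
\mathcal E_J=\big\{\|\sqrt{\hat p_J}-\sqrt{p_J}\|_\infty<\epsilon_J\big\}
$$
has probability at least $1-N^{-3}$. On this event, every feasible $w$ in (3) has a distribution $G'$ with
$$
\big\|\sqrt{p_J}-\sqrt{p_{G',\,w+h^2}}\big\|_\infty\le2\epsilon_J. \tag{S6}
$$

### B.2. Proof of Corollary 1

Lemma S2 applies to $\eta_j$ with $L=4\nu$. Let $D$ be the $CR$-neighborhood of $\{\theta_j:j\in J\}$, with $C$ large enough that $\mathbb E\int_{D^c}(\hat p_J+p_J)\le N^{-2}$. Then
$$
\mathbb E\big\|\sqrt{\hat p_J}-\sqrt{p_J}\big\|_2^2\le\epsilon_J^2|D|+2N^{-3}+N^{-2}\le C/m_J .
$$
Given the data, the resampled values are independent with density $\hat p_J$. Apply (S3), the convexity of total variation, and Jensen's inequality. ∎

### B.3. Proof of Theorem 2

Work on $\mathcal E_J$. The pair $(w,G')=(v,G_J)$ is feasible, which proves (i).

Now let $w$ be any feasible value. By (S6), Lemma S4 and (S3), there is a $G''$ with
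$$
\operatorname{TV}\big(p_J^{\otimes m},\,p_{G'',\,w+h^2}^{\otimes m}\big)\le C\sqrt{m/m_J}<1/4,
$$
provided that $c$ is small. The event $\{\check s\ge w+h^2\}$ has probability at least $3/4$ under the second distribution. It therefore has probability greater than $1/2$ under the first, so every median of $\check s$ is at least $w+h^2$. Taking the supremum over $w$ proves (ii). ∎

### B.4. Proof of Theorem 3 and Corollary 2

**Step 1: The upper bound.** Let $|J|\ge N^a$, so that $\epsilon_J\to0$. Suppose that $G_J\rightsquigarrow G$, and fix $u>g(G)$. We claim that $\hat v_J\le v+u$ on $\mathcal E_J$ for all large $N$.

Otherwise, along a subsequence, $w=v+u$ is feasible for some assignment in $\mathcal E_J$. We may assume that $v\to v_\infty$. Let $p'_N=p_{G'_N,\,v+u+h^2}$ satisfy (S6). For every bounded interval $I$,
$$
\int_I|p_J-p_N'|\le2\epsilon_J\int_I\big(\sqrt{p_J}+\sqrt{p_N'}\big)\le4\epsilon_J\sqrt{|I|}\to0 .
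$$
The distributions with densities $p_J$ converge weakly to $G*\mathcal N(0,v_\infty)$. Those with densities $p_N'$ therefore converge vaguely to the same probability distribution, and hence weakly. Taking characteristic functions gives
$$
\phi_{G_N'}(t)\to\phi_G(t)e^{ut^2/2}\qquad\text{for every }t.
$$
The limit is continuous, so it is a characteristic function by Lévy's theorem. Thus $\mathcal N(0,u)$ is a convolution factor of $G$, contradicting $u>g(G)$. Together with Theorem 2(i), this proves Theorem 3(i).

**Step 2: The lower bound.** We work in the setting of Corollary 2, which reduces to Theorem 3(ii) when $L=1$. Let $u=\min_lg(G_l)$ and write $G_l=G_l'*\mathcal N(0,u)$. The random population is then population A of Lemma S5, with the coordinates of $\theta'$ drawn independently from the $G_l'$.

Population B belongs to $\mathcal P_\nu$ with probability tending to one, because $\max_i|\xi_i-\bar\xi|=O_{\mathbb P}(\sqrt{\log N})$ and $\nu/\sqrt{\log N}\to\infty$. Lemma S5 also gives $V_j^{\rm B}=V_j+u+o_{\mathbb P}(1)$.

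Apply Definition 3 conditionally on population B. Asymptotic conservativeness gives
$$
\mathbb P(\check v<V_j+u-\delta)\to0\qquad\text{for every }\delta>0.
$$
Conservativeness in expectation, together with $\check v\ge0$, gives
$$
\mathbb E\check v\ge\mathbb E\big[V_j^{\rm B}\,1\{{\rm B}\in\mathcal P_\nu\}\big]\ge V_j+u-o(1).
$$
Both conclusions transfer to population A, because the data have the same distribution.

**Step 3: Attainment.** Let $\tilde v=\min_l\hat v_{J_l}$. It is asymptotically conservative for every $V_j$. By (1), some index $j$, depending only on the residuals, has $V_j\ge v(1-1/n)$. Step 2 gives $\tilde v\ge v+u-o_{\mathbb P}(1)$, and hence $\mathbb E\tilde v\ge v+u-o(1)$.

For the other direction, choose $l$ with $g(G_l)=u$ and fix $\delta>0$. Step 1 holds along every sequence of populations. Consequently, there is a $\delta'>0$ such that, for large $N$, we have $\hat v_{J_l}\le v+u+\delta$ on $\mathcal E_{J_l}$ whenever $G_{J_l}$ is within Kolmogorov distance $\delta'$ of $G_l$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the exceptional probability is at most $N^{-3}+2\exp(-2\delta'^2|J_l|)$. Since $\tilde v\le2\nu^2=N^{o(1)}$, the upper bound holds both in probability and in expectation.

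**Step 4: Quadratic forms.** By homogeneity, a quadratic form that is conservative in expectation on $\mathcal P_\nu$ is conservative in expectation on all populations. Its mean in the setting of Theorem 3(ii) depends on $G$ only through the first two moments. We may therefore replace $G$ by the Normal distribution with the same mean and variance. Lemma S5 with $u=\operatorname{Var}(G)$ shows that this mean is at least $\mathbb EV_j^{\rm B}=V_j+\operatorname{Var}(G)$. ∎

### B.5. Proof of Theorem 4

**Part (i).** Work on $\mathcal E_{[n]}$, and write $p=p_{[n]}$, $\epsilon=\epsilon_{[n]}$ and $s=v+h^2$. Suppose that $v+u$ is feasible with $u>0$, and let $p'=p_{G',s+u}$ satisfy (S6). Then
$$
\|p-p'\|_2\le2\epsilon\,\big\|\sqrt p+\sqrt{p'}\big\|_2\le4\epsilon .
$$
For $T>0$, define the Fejér kernel $\kappa$ and its deconvolution $\kappa_s$ by
$$
\kappa(x)=\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)e^{itx}dt,\qquad
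\kappa_s(x)=\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)e^{st^2/2}e^{itx}dt .
$$
We have $\kappa\ge0$, $\kappa(0)=1$ and $\int\kappa=2\pi/T$. Plancherel's identity gives $\|\kappa_s\|_2^2\le4\pi e^{sT^2}/(3T)$. By Fubini's theorem,
$$
\int\kappa_s\,p=\int\kappa\,dG_N\ge\rho,\qquad
\int\kappa_s\,p'=\int\kappa\,p_{G',u}\le\frac{2\pi}{T}\cdot\frac1{\sqrt{2\pi u}} .
$$
The Cauchy–Schwarz inequality now gives
$$
\rho\le\frac1T\sqrt{\frac{2\pi}u}+9\epsilon\,T^{-1/2}e^{sT^2/2}.
$$
Fix $\delta\in(0,1)$ and take $sT^2=(1-\delta)\log N$. The last term is at most $N^{-\delta/2+o(1)}=o(\rho)$. Therefore
$$
u\le\{1+o(1)\}\frac{2\pi s}{(1-\delta)\rho^2\log N}\to\frac{2\pi v_0}{(1-\delta)\lambda}.
$$
Letting $\delta\downarrow0$ proves (i).

For (4), evaluate (S6) at zero, where $p(0)\ge\rho(2\pi s)^{-1/2}$ and $p'(0)\le\{2\pi(s+u)\}^{-1/2}$. This gives
$$
1+u/s\le\big\{\sqrt\rho-2\epsilon(2\pi s)^{1/4}\big\}^{-4},
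$$
which implies (4) when $\rho\ge1/2$ and $v=O(1)$.

**Part (ii).** Choose $u>0$ with $(\beta-1)v_0<u<2\pi v_0/\lambda$. Constants below may depend on the fixed parameters.

*Step 1: Two effect distributions.* Let $G'$ have density proportional to $\{\sin(bx/4)/x\}^4$. It has a finite second moment, and its characteristic function is supported on $[-b,b]$. Put $f=p_{G',u}$. The characteristic function $\chi$ of $f$ is twice continuously differentiable and is also supported on $[-b,b]$.

As $b\to\infty$, we have $f(0)\to(2\pi u)^{-1/2}$. We can therefore fix a large $b$ and a small $\delta>0$ such that
$$
\frac{4\pi^2v_0f(0)^2}{1+\delta}>\lambda. \tag{S7}
$$
Set $T^2=(1+\delta)(\log N)/v_0$ and $d=2\pi/T$. Let $G$ put mass $d\,f(kd)$ at $kd$ for each integer $k$. Since $f(x)\le C/(1+x^4)$, Poisson summation applies and gives
$$
\phi_G(t)=\sum_{k\in\mathbb Z}\chi(t-kT).
$$
For $T>2b$, this shows that $G$ has total mass one. The left side of (S7) equals $G(\{0\})^2\log N$. Hence $G(\{0\})\ge(1+c)\rho$ for large $N$.

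*Step 2: The distributions are indistinguishable after adding noise.* Let $p=p_{G,v_0}$ and $p'=p_{G',v_0+u}$. The Fourier transform of $p-p'$ is
$$
D(t)=e^{-v_0t^2/2}\sum_{k\ne0}\chi(t-kT),
$$
which vanishes for $|t|\le T-b$. Every interval $[x-1,x+1]$ has $G'$-mass at least $c/(1+x^4)$, so $p'(x)\ge c/(1+x^4)$. By Plancherel's identity,
$$
\big\|\sqrt p-\sqrt{p'}\big\|_2^2\le\int\frac{(p-p')^2}{p'}\le C\int\big(|D|^2+|D''|^2\big)\le CT^4e^{-v_0(T-b)^2}=N^{-1-\delta+o(1)} .
$$
By (S3), $\operatorname{TV}(p^{\otimes n},p'^{\otimes n})\to0$.

*Step 3: Two random populations.* Consider the additive populations
$$
Y_i(q)=(F\theta)_q+\sqrt w\,(\xi_i-\bar\xi),\qquad\xi\sim\mathcal N(0,I_N).
$$
In the first, $w=v_0$ and the $\theta_j$ are independent draws from $G$. In the second, $w=v_0+u$ and they are independent draws from $G'$. Both belong to $\mathcal P_\nu$ with probability tending to one, and both have $V_j=v=w+o_{\mathbb P}(1)$.

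Apply Lemma S5 with zero residuals. It shows that $\hat Y=F\hat\theta$, where $\hat\theta$ is independent of $\sigma$ and has density $p^{\otimes n}$ or $p'^{\otimes n}$, respectively. Under the second population, conservativeness gives $\check v\ge v_0+u-o_{\mathbb P}(1)$. By Step 2, the same holds under the first. Since $v_0+u>\beta v_0$, we obtain $\mathbb P(\check v\ge\beta v)\to1$ under the first population.

That population has at least $\rho n$ zero effects with probability tending to one, by Step 1 and $\rho n\to\infty$. Markov's inequality now lets us select a nonrandom sequence of populations with all the required properties. ∎

### B.6. Proof of Theorem 5

By Theorem 2(i), we may replace $\hat v$ by $v$ at a cost of $N^{-3}$ in probability.

(i) Write $z=z_{\alpha/2}$. If $V_j\le\alpha z^2v$, Chebyshev's inequality gives $\mathbb P(|\eta_j|>z\sqrt v)\le\alpha$. Otherwise, Lemma S1(i) gives
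$$
\mathbb P(|\eta_j|>z\sqrt v)\le\mathbb P\big(|\eta_j|>z\sqrt{V_j}\big)\le\alpha+\frac{C\nu}{\sqrt{NV_j}}\le\alpha+\frac{C_\alpha\nu}{\sqrt{Nv}} .
$$

(ii) Write $z=z_{\alpha/(2n)}$, which is of order $\sqrt{\log N}$. By (1), at most one index has $V_j<v/2$. For that index, Chebyshev's inequality bounds the error probability by $z^{-2}\to0$. For every other index, Lemma S1(iii) applied to $\pm\eta_j$ gives
$$
\mathbb P(|\eta_j|>z\sqrt v)\le\frac\alpha n\Big\{1+\frac{C(1+z^3)\nu}{\sqrt{Nv}}\Big\}=\frac\alpha n\{1+o(1)\},
$$
uniformly in $j$. A union bound completes the proof. ∎
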